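# RoME-QCD Revisited: A Short Proof of Its Detection and Measurement Cost Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network probe should notice a degradation quickly, raise few false alarms and send few packets. Lindståhl, Proutiere and Johnsson proved such guarantees for RoME-QCD, a two-threshold CUSUM probe. They assume independent measurements, a known pre-change distribution, a stochastically bounded set of post-change distributions and a uniformly subgaussian log-likelihood ratio. We give a short, self-contained proof of their theorem, with the same assumptions and constants. The false alarm guarantee comes from a one-line supermartingale inequality. The detection delay and the post-change measurement cost come from one estimate, evaluated at the two thresholds. The only theorem we invoke is optional stopping at a bounded time.**

## I. Introduction

Active monitoring of a 5G network consumes the resources it is meant to protect. A probe should therefore measure rarely while performance looks normal, and intensively once it suspects a change. RoME-QCD [1] does this with two thresholds on a cumulative sum (CUSUM) statistic. Below the first it measures periodically, between the two it measures without pause, and above the second it raises an alarm.

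Theorem 1 of [1] makes four claims about this probe, under the assumptions recalled in Sections III and IV. The mean time to a false alarm is at least a prescribed $\gamma$, and the worst case mean delay is at most a prescribed $\beta$. The mean pre-change measurement period has a positive lower bound independent of $\gamma$. Finally, the mean number of post-change measurements is asymptotically at most $\log(\gamma/\beta)$ divided by a Kullback-Leibler divergence. The proof in [1] is a reduction: the first three claims rest on the proof of a theorem in [2], and the fourth on a lemma in [3].

This paper makes three contributions. (1) We obtain the false alarm guarantee directly in physical time, without estimating the number of measurements before the alarm or conditioning on the absence of an alarm. (2) We obtain both post-change guarantees from a single bound on the number of steps that the statistic spends below a level. No concentration inequality or asymptotic theory of CUSUM is needed. (3) We note that the same proof permits a longer calm period, and that a uniform variance bound can replace subgaussianity.

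## II. Related work

The CUSUM rule is due to Page [4]. Lorden [5] proved its asymptotic optimality and Moustakides [6] its exact optimality. Unnikrishnan, Veeravalli and Meyn [7] treated uncertain distributions through a least favorable pair, and Liang and Veeravalli [3] worked under the weak boundedness condition used below.

Control of the sampling rate also has a long history. Assaf and Ritov [8] separated nearly instantaneous sequential tests by idle periods, for Brownian motion. Assaf, Pollak, Ritov and Yakir [9] showed that dynamic sampling can bound both the false alarm probability and the mean delay. Banerjee and Veeravalli [10] allowed a CUSUM rule to skip observations in slotted time, and Hou, Bidkhori and Banerjee [11] gave a robust version.

The closest works are those of Lindståhl, Proutiere and Johnsson, who analyzed the present schedule for a known post-change distribution in [2] and for an unknown one in [1]. The model, the algorithm and Theorem 1 are theirs. So is the step of bounding the delay by counting calm periods after discarding the pre-change observations. Our description of [2] and [3] follows their use in [1]; we have not consulted their proofs.

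Our ingredients are classical. The time reversal (4) is Lindley's [12]. Truncating increments before applying Wald's identity is the device in the textbook proof of the elementary renewal theorem [13]. The compensator of the exponentiated CUSUM statistic appears in [6]. We use it as one uses the Shiryaev-Roberts martingale [14], an argument now formalized by e-detectors [15], [16]. What we add is the observation that the probe's own clock dominates this compensator, and a truncation level that recovers the constants of [1].

## III. Monitoring with adaptive measurement times

This section recalls the setting of [1]. We write $S_n,I,\sigma,a,b$ for the quantities called $\overline S_n,\overline I,\sigma_Z,S^{(1)},S^{(0)}$ there.

### A. Detection model

A probe takes measurements $X_1,X_2,\dots$ at times $t_n=\tau_1+\dots+\tau_n$, with $t_0=0$. Let $\mathcal F_n$ be generated by the first $n$ measurements. The interval $\tau_{n+1}\ge0$ is $\mathcal F_n$-measurable, and the alarm is raised at a stopping time $N\ge1$.

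A change occurs at an unknown time $\nu\ge0$. Given $\mathcal F_{n-1}$, the measurement $X_n$ has the known density $p_\infty$ if $t_n<\nu$, and an unknown density $p_0\in\mathcal P_0$ otherwise. We write $\mathbb P_{\nu,p_0}$ for the resulting law and $\mathbb P_\infty$ for the law without a change. The number of pre-change measurements is $n_\nu=\min\{k\ge0:t_{k+1}\ge\nu\}$.

The set $\mathcal P_0$ is *stochastically bounded*. This means that it has a least favorable element $\overline p_0$, with $I=D(\overline p_0\|p_\infty)\in(0,\infty)$, such that $Z=\log(\overline p_0(X)/p_\infty(X))$ satisfies

$$\mathbb E_{p_0}[Z]=D(p_0\|p_\infty)-D(p_0\|\overline p_0)\ge I\qquad\text{for all }p_0\in\mathcal P_0.\tag{1}$$

Since $I$ is finite, $\mathbb E_\infty[e^Z]=1$.

### B. Performance metrics

*False alarms* are measured by the mean time $\mathbb E_\infty[t_N]$.

*The detection delay* is $\overline{\mathbb E}[t_N]=\sup_{\nu,p_0}\mathbb E_{\nu,p_0}[t_N-\nu\mid t_N\ge\nu]$.

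*The pre-change measurement period* is $\mathbb E_\infty[\hat\tau]=\liminf_{n\to\infty}\mathbb E_\infty[t_n]/n$, where the schedule is continued past the alarm.

*The post-change measurement cost* is $\overline{\mathbb E}[N]=\sup_{\nu,p_0}\operatorname{ess\,sup}\mathbb E_{\nu,p_0}[N-n_\nu\mid\mathcal F_{n_\nu}]$, with the essential supremum taken on $\{t_N\ge\nu\}$.

**Definition 1.** *We call a probe $(\gamma,\beta,\mathcal P_0)$-compliant when $\mathbb E_\infty[t_N]\ge\gamma$ and $\overline{\mathbb E}[t_N]\le\beta$.*

## IV. Analysis of the algorithm

We first define the probe, then state one lemma for each side of the change, and finally state the theorem. The proofs are in Appendix A.

### A. The CUSUM statistic and the probe

Let $Z_n=\log(\overline p_0(X_n)/p_\infty(X_n))$ and

$$S_n=\max_{1\le i\le n}(Z_i+\dots+Z_n)=Z_n+\max(0,S_{n-1}).\tag{2}$$

We take the empty maximum $S_0$ to be $-\infty$. This gives the same $S_1,S_2,\dots$ as starting from zero. With calm period $\tau>0$, crisis threshold $a>0$ and alarm threshold $b\in\mathbb R$, RoME-QCD is the probe¹

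$$\tau_{n+1}=\tau\,\mathbf 1\{S_n\le a\},\qquad N=\min\{n\ge1:S_n>b\}.\tag{3}$$

Let $T_x=\min\{n\ge1:Z_1+\dots+Z_n>x\}$, with $\min\emptyset=\infty$. When the measurements are i.i.d., reversing $Z_1,\dots,Z_n$ preserves their joint law and turns the suffix sums in (2) into prefix sums. In that case,

$$\mathbb P(S_n\le x)=\mathbb P(T_x>n)\qquad\text{for all }n\ge0.\tag{4}$$

¹ This is the definition of $N$ in [1, Section IV-A]. The pseudocode there also tests the initial value zero against $b$. For $b<0$ that test would raise an alarm at time zero, so the claim for every $\gamma>0$ refers to (3).

### B. Before the change

Without a change, $e^{S_n}$ can grow in conditional mean only when $S_n<0$, and then by at most one. Every such step takes a full calm period. This gives the first part of the next lemma, and (4) gives the second.

**Lemma 1.** *For all $\tau>0$, $a>0$ and $b\in\mathbb R$, the probe (3) satisfies:*

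*(i) $\mathbb E_\infty[t_N]\ge\tau e^b$;*

*(ii) $\mathbb E_\infty[\tau_{n+1}]\ge\tau(1-e^{-a})$ for all $n\ge0$.*

### C. After the change

Time advances only while $S_n\le a$, and measuring continues only while $S_n\le b$. Both post-change metrics are therefore controlled by the single function

$$U(x)=\sup_{p_0\in\mathcal P_0}\sum_{n\ge0}\mathbb P_{0,p_0}(S_n\le x).$$

Assumption 1 of [1] asks that $Z$ be subgaussian with parameter $\sigma$ under every $p_0\in\mathcal P_0$, and then restates this as a tail bound.² The usual definition and the tail bound are not equivalent with the same $\sigma$, so we allow either.

**Assumption 1.** *There is $\sigma>0$ such that each $p_0\in\mathcal P_0$ satisfies at least one of the following:*

*(a) $\mathbb E_{p_0}[e^{\lambda(Z-\mathbb E_{p_0}Z)}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$;*

*(b) $\mathbb P_{p_0}(|Z|\ge z)\le2e^{-z^2/\sigma^2}$ for all $z\ge0$.*

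**Lemma 2.** *Let $h(\theta)=\theta I-\theta^2\sigma^2/2$. Under (1) and Assumption 1, for all $x\ge0$ and $0<\theta<2I/\sigma^2$,*

$$U(x)\le\frac{1+\theta x}{1-e^{-h(\theta)}}.\tag{5}$$

² The tail bound in [1] is printed with the subscript $\overline p_0$. We read it under each $p_0$, as in the sentence that it restates.

### D. The main theorem

**Theorem 1** ([1, Theorem 1]). *Suppose that (1) and Assumption 1 hold, and fix $\beta>0$ and $a>0$. For $\gamma>0$, set*

$$\tau=\beta\,\frac{1-e^{-I^2/(2\sigma^2)}}{e^{aI/\sigma^2}},\qquad b=\log\frac{\gamma}{\tau(1-e^{-a})}.\tag{6}$$

*For every $\gamma>0$, the probe (3) is $(\gamma,\beta,\mathcal P_0)$-compliant and has $\mathbb E_\infty[\hat\tau]\ge\tau_c$, where $\tau_c=\tau(1-e^{-a})>0$ is independent of $\gamma$. Moreover,*

$$\overline{\mathbb E}[N]\le\big(I^{-1}+o(1)\big)\log(\gamma/\beta)\qquad\text{as }\gamma\to\infty.$$

The proof uses less than the theorem assumes, which gives two extensions.

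**Corollary 1.** *(i) Theorem 1 remains true when (6) is replaced by*

$$\tau=\beta\,\frac{1-e^{-I^2/(2\sigma^2)}}{1+aI/\sigma^2},\qquad b=\log\frac\gamma\tau.$$

*(ii) Theorem 1 and part (i) remain true when Assumption 1 is replaced by $\sup_{p_0\in\mathcal P_0}\operatorname{Var}_{p_0}(Z)\le v<\infty$, with $\sigma^2=(v+I^2)/2$.*

Part (i) lengthens the calm period by the factor $e^u/(1+u)$, where $u=aI/\sigma^2$. Part (ii) gives explicit parameters under a variance bound, a task that [1] describes as considerably harder than the subgaussian case.

## V. Conclusion

Table I summarizes the simplification. Each result that [1] imports is replaced by a direct argument of a few lines, and the two post-change guarantees become one estimate. The case of a known post-change distribution needs no separate treatment.

**TABLE I. Source of each guarantee.**

| Guarantee | In [1] | Here |
|---|---|---|
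| Time to false alarm | Proof of [2, Theorem 2] | $\tau e^{S_n}-t_n$ is a supermartingale |
| Pre-change period | Proof of [2, Theorem 2] | (4) and the likelihood ratio martingale |
| Detection delay | A series of tail probabilities, bounded through the proof of [2, Theorem 2] | (5) at $x=a$ |
| Post-change cost | [1, Lemma 1] and [3, Lemma 2.1] | (5) at $x=b$ |

The reversal (4) relies on i.i.d. measurements. Finding a substitute for it when successive measurements are correlated is a natural next step.

## References

[1] S. Lindståhl, A. Proutiere, and A. Johnsson, "RoME-QCD: Robust and measurement efficient quickest change detection in 5G networks," in *Network Traffic Measurement and Analysis Conference (TMA)*, 2024.

[2] S. Lindståhl, A. Proutiere, and A. Johnsson, "Change point detection with adaptive measurement schedules for network performance verification," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 7, no. 3, pp. 1–30, 2023.

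[3] Y. Liang and V. V. Veeravalli, "Non-parametric quickest mean-change detection," *IEEE Trans. Inf. Theory*, vol. 68, no. 12, pp. 8040–8052, 2022.

[4] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

[5] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, pp. 1897–1908, 1971.

[6] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, no. 4, pp. 1379–1387, 1986.

[7] J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1604–1614, 2011.

[8] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Ann. Statist.*, vol. 17, no. 2, pp. 793–800, 1989.

[9] D. Assaf, M. Pollak, Y. Ritov, and B. Yakir, "Detecting a change of a normal mean by dynamic sampling with a probability bound on a false alarm," *Ann. Statist.*, vol. 21, no. 3, pp. 1155–1165, 1993.

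[10] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, pp. 6917–6931, 2013.

[11] Y. Hou, H. Bidkhori, and T. Banerjee, "Robust quickest change detection with sampling control," arXiv:2412.20207.

[12] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, no. 2, pp. 277–289, 1952.

[13] S. M. Ross, *Stochastic Processes*, 2nd ed. Wiley, 1996.

[14] M. Pollak, "Average run lengths of an optimal method of detecting a change in distribution," *Ann. Statist.*, vol. 15, no. 2, pp. 749–779, 1987.

[15] J. Shin, A. Ramdas, and A. Rinaldo, "E-detectors: A nonparametric framework for sequential change detection," *New England J. Statist. Data Sci.*, vol. 2, 2024.

[16] A. Ramdas, "Universality of e-detectors for ARL control," arXiv:2608.12660, 2026.

## Appendix A. Proofs

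We use optional stopping in its elementary form: if $M_n$ is a supermartingale and $T$ is a bounded stopping time, then $\mathbb E[M_T]\le\mathbb E[M_0]$, with equality for a martingale.

### A. Proof of Lemma 1

(i) By (2), (3), $\mathbb E_\infty[e^Z]=1$ and $a>0$,

$$\mathbb E_\infty[e^{S_{n+1}}\mid\mathcal F_n]=\max(1,e^{S_n})\le e^{S_n}+\mathbf 1\{S_n\le a\}=e^{S_n}+\tau_{n+1}/\tau.$$

Thus $\tau e^{S_n}-t_n$ is a supermartingale starting at zero. Stopping it at $N\wedge n$ gives

$$\mathbb E_\infty[t_N]\ge\tau\,\mathbb E_\infty[e^{S_{N\wedge n}}]\ge\tau e^b\,\mathbb P_\infty(N\le n).$$

The last probability tends to one. Indeed, $\overline p_0\ne p_\infty$ gives $\mathbb P_\infty(Z>\delta)>0$ for some $\delta>0$. Arbitrarily long runs of increments above $\delta$ then occur almost surely, and a long enough run forces an alarm.

(ii) Stopping the mean-one martingale $e^{Z_1+\dots+Z_n}$ at $T_a\wedge n$ gives $\mathbb P_\infty(T_a\le n)\le e^{-a}$. By (3) and (4),

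$$\mathbb E_\infty[\tau_{n+1}]=\tau\,\mathbb P_\infty(T_a>n)\ge\tau(1-e^{-a}).\qquad\square$$

### B. Proof of Lemma 2

Work under $\mathbb P_{0,p_0}$. Put $Y_i=\min(\theta Z_i,1)$ and $q=\mathbb E[Y_1]$. Using (1), we have $q\ge1-e^{-h(\theta)}>0$ in both cases of Assumption 1:

- In case (a), the inequality $\min(u,1)\ge1-e^{-u}$ gives $q\ge1-\mathbb E[e^{-\theta Z}]\ge1-e^{-h(\theta)}$.
- In case (b), $\mathbb E[Z^2]\le\int_0^\infty4ze^{-z^2/\sigma^2}dz=2\sigma^2$. The inequality $\min(u,1)\ge u-u^2/4$ then gives $q\ge h(\theta)\ge1-e^{-h(\theta)}$.

For every integer $m$ with $1\le m\le T_x$,

$$Y_1+\dots+Y_m\le\theta(Z_1+\dots+Z_{m-1})+1\le\theta x+1.$$

Stopping the martingale $\sum_{i\le n}(Y_i-q)$ at $T_x\wedge n$ therefore gives $q\,\mathbb E[T_x\wedge n]\le1+\theta x$. Letting $n\to\infty$ and using (4),

$$\sum_{n\ge0}\mathbb P(S_n\le x)=\mathbb E[T_x]\le\frac{1+\theta x}{q}\le\frac{1+\theta x}{1-e^{-h(\theta)}}.\qquad\square$$

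### C. Proof of Theorem 1

Lemma 1 gives $\mathbb E_\infty[t_N]\ge\tau e^b\ge\gamma$ and $\mathbb E_\infty[\hat\tau]\ge\tau_c$.

Now fix $\nu$ and $p_0$. The event $\{t_N\ge\nu\}$ is the disjoint union of the events $A_k=\{n_\nu=k<N\}$, $k\ge0$. Each $A_k$ belongs to $\mathcal F_k$, because $t_{k+1}$ is $\mathcal F_k$-measurable. On $A_k$ we have $t_k\le\nu$, and given $\mathcal F_k$ the measurements $X_{k+1},X_{k+2},\dots$ are i.i.d. with density $p_0$.

Let $S'_j$ be the statistic (2) computed from these measurements alone. It is a maximum over a subset of the sums defining $S_{k+j}$, so $S'_j\le S_{k+j}$ for all $j\ge0$. By (3), on $A_k$,

$$t_N-\nu\le\tau\sum_{j\ge0}\mathbf 1\{S'_j\le a\},\qquad N-k\le\sum_{j\ge0}\mathbf 1\{S'_j\le b\}.$$

Taking expectations given $\mathcal F_k$ yields bounds that do not depend on $k$, $\nu$, $p_0$ or the history. Hence

$$\overline{\mathbb E}[t_N]\le\tau U(a),\qquad\overline{\mathbb E}[N]\le U(b).$$

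For the delay, apply (5) with $\theta=I/\sigma^2$, and then (6) with $1+u\le e^u$:

$$\tau U(a)\le\tau\,\frac{1+aI/\sigma^2}{1-e^{-I^2/(2\sigma^2)}}\le\beta.\tag{7}$$

For the cost, let $b\to\infty$ in (5) with $\theta$ fixed, and then let $\theta\downarrow0$:

$$\limsup_{b\to\infty}\frac{U(b)}{b}\le\lim_{\theta\downarrow0}\frac{\theta}{1-e^{-h(\theta)}}=\frac1I.$$

Since $b-\log(\gamma/\beta)$ does not depend on $\gamma$, this is the last claim. $\square$

### D. Proof of Corollary 1

(i) The proof above uses (6) only through three facts: $\tau e^b\ge\gamma$, the last inequality in (7) holds, and neither $\tau$ nor $b-\log\gamma$ depends on $\gamma$. All three hold for the new parameters.

(ii) Assumption 1 is used only to bound $q$ in Lemma 2. By (1), the variable $Z'=Z-\mathbb E_{p_0}[Z]+I$ satisfies $Z'\le Z$. It has mean $I$ and second moment at most $v+I^2=2\sigma^2$. As in case (b),

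$$q\ge\mathbb E_{p_0}[\min(\theta Z',1)]\ge h(\theta)\ge1-e^{-h(\theta)}.\qquad\square$$
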